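# When Universal Reduction Can Be Compiled Away in DQBF Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wimmer and Hu test whether a dependency quantified Boolean formula (DQBF) implies a clause by running unit propagation with universal reduction on an abstraction that depends on the clause. We ask when a single small CNF with auxiliary variables can replace this test. Plain unit propagation on the CNF should be sound and should accept every universally reduced clause that the test accepts.

We prove a dichotomy for classes of prefixes that are closed under renaming, deleting variables and copying existential variables. If a pattern that we call a comb has bounded order in the class, as it has for QBF, polynomial size suffices. Otherwise some formulas of size $N$ need CNFs of size $2^{N^{\Omega(1)}}$. The reason is that the test can simulate negation. For every monotone function $g$, the least size of a DQBF encoding of $\neg g$ on which the test finds all implicates of $\neg g$ is polynomially related to the circuit size of $g$. For CNF and QBF it is polynomially related to the monotone circuit size. In contrast, DQBF saves at most a polynomial when it encodes a code of constant relative distance.

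## 1 Introduction

Unit propagation is the basic way to check cheaply that a propositional formula implies a clause: one assumes that the clause is false and propagates until a conflict occurs. Formulas on which this check finds all implied clauses are called unit refutation complete [6]. Bessiere, Katsirelos, Narodytska and Walsh [3] determined how much the check can do. With auxiliary variables, it has the power of monotone circuits, up to polynomial changes in size. It therefore needs formulas of superpolynomial size for some tasks that are solvable in polynomial time, such as reasoning about matchings [3] or XOR constraints [8].

Quantified formulas offer a second cheap rule, universal reduction. Lonsing and Egly [9] added it to the check for quantified Boolean formulas (QBFs). To keep the check sound, they first make some universal variables existential, a step called abstraction. They showed that more redundant clauses are found in this way. Chew and Clymo [5] showed, however, that the resulting refutation system QRAT⁺ is polynomially equivalent to QRAT.

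Wimmer and Hu [12] carried the check over to dependency quantified Boolean formulas (DQBFs). They abstract exactly the universal variables on which the tested clause depends, and they say that the clause has property DQAT if a conflict follows. Their versions of vivification, failed literal detection and DQRAT rest on this test. They prove that it is sound, but they do not determine its strength.

We ask whether universal reduction gives the test any computational power of its own. Could one translate the DQBF once into a small CNF and use plain unit propagation from then on? The obstacle is that different clauses use different abstractions. For universally reduced clauses a QBF has linearly many abstractions, while a DQBF can have exponentially many.

We show that the answer depends on a pattern in the prefix, which we call a *comb*.

- If all combs have order at most $h\ge1$, a formula of size $N$ can be translated into a CNF of size $N^{O(h^2)}$ that covers all universally reduced clauses (Theorem 1). The exponent has to grow at least linearly in $h$ (Theorem 4).
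- On a comb, the test can evaluate any circuit for a monotone function, even if the circuit uses negations (Theorem 2). So the monotone barrier of [3] persists for QBF but fails for DQBF. This yields an exponential separation (Corollary 1) and a dichotomy for classes of prefixes with natural closure properties (Theorem 3).
- The barrier returns for codes of constant relative distance. In particular, some linear codes need exponentially large DQBFs (Theorem 5 and Corollary 2).

Here "exponential" means $2^{n^{\Omega(1)}}$, and all lower bounds are unconditional. They use known bounds for monotone circuits [1, 4, 7]; the first exponential gap between monotone and general circuits is due to Tardos [11]. Theorem 2 uses Berkowitz's pseudo-complements [2] and a sequential counter in the style of Sinz [10]. Its new ingredient is that universal reduction lets such a counter treat *unassigned* variables as false.

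## 2 Foundations

A DQBF $\Psi=\Pi:\varphi$ has a prefix $\Pi$ and a matrix $\varphi$. The prefix declares a set $X$ of universal variables and a set of existential variables $y$, each with a dependency set $D_y\subseteq X$. The matrix is a CNF. All clauses in this paper are non-tautological.

A *QBF* is a DQBF whose dependency sets are linearly ordered by inclusion. We regard a CNF as a DQBF without universal variables. The size $|\Psi|$ counts variables, clauses, literal occurrences and entries of dependency sets; we assume $|\Psi|\ge2$.

We put $\mathrm{dep}(y)=D_y$ for existential $y$ and $\mathrm{dep}(x)=\{x\}$ for $x\in X$. For $x\in X$ we also put $S(x)=\{y\mid x\in D_y\}$. Both notations extend to literals, and to sets by taking unions. The symbol $\bot$ is treated as a literal that is always false, with $\mathrm{dep}(\bot)=\emptyset$. We identify assignments with sets of literals and write $\neg C=\{\neg\ell\mid\ell\in C\}$. Circuits have fan-in at most two and may use constants.

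**Definition 1 (Plays).** Let $s$ give each existential variable $y$ a Boolean function of $D_y$. For an assignment $\alpha$ of $X$, let $s[\alpha]$ be the extension of $\alpha$ by the values of these functions. If every $s[\alpha]$ satisfies $\varphi$, then $s$ is a *Skolem function*, and the assignments $s[\alpha]$ are *plays* of $\Psi$. A clause is *implied* by $\Psi$ if all plays satisfy it.

*Universal reduction* deletes a universal literal from a clause if no existential variable of the clause depends on it. A clause is *reduced* if no literal can be deleted. For a reduced clause $C$, the set $\mathrm{dep}(C)$ is the union of the $D_y$ over the existential variables $y$ of $C$.

*Unit propagation with universal reduction* repeatedly reduces all clauses and assigns an existential unit literal. It yields a *conflict* if the empty clause arises.

**Definition 2 (Abstraction and DQAT, [12]).** For $W\subseteq X$, the formula $\mathrm{abs}(\Psi,W)$ is obtained by removing $W$ from all dependency sets and making the variables of $W$ existential with empty dependency sets. A clause $C$ has property *DQAT* if unit propagation with universal reduction yields a conflict on $\mathrm{abs}(\Pi:\varphi\land\neg C,\mathrm{dep}(C))$. We then also say that $\Psi$ *accepts* $C$.

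For a CNF, acceptance is the usual test by plain unit propagation. It is convenient to describe all abstractions by one set of rules.

**Definition 3 (Rules).** A *rule* is a pair $r=(E,\ell)$ with $E\in\varphi$ and *head* $\ell\in E\cup\{\bot\}$. Its *side literals* and *premises* are
$$A_r=\{\neg u\mid u\in E\setminus\{\ell\},\ \mathrm{var}(u)\in X\setminus\mathrm{dep}(\ell)\},\qquad P_r=\neg(E\setminus\{\ell\})\setminus A_r .$$
The rule is *$W$-applicable* to a set of literals if the set contains $P_r$ and all literals of $A_r$ whose variables lie in $W$. We write $\mathrm{Cl}_W(\rho)$ for the least superset of $\rho$ that contains the head of every rule $W$-applicable to it.

Note that $\mathrm{Cl}_{W'}(\rho)\subseteq\mathrm{Cl}_W(\rho)$ whenever $W\subseteq W'$.

**Lemma 1.** *$\Psi$ accepts $C$ if and only if $\bot\in\mathrm{Cl}_{\mathrm{dep}(C)}(\neg C)$.*

*Proof.* Let $W=\mathrm{dep}(C)$, and let $\tau$ be a partial assignment of the existential variables of the abstraction. Under $\tau$, a clause $E\in\varphi$ reduces to the empty clause exactly if $(E,\bot)$ is $W$-applicable to $\tau$. If $\ell\in E$ is unassigned and existential in the abstraction, then $E$ reduces to $\{\ell\}$ exactly if $(E,\ell)$ is $W$-applicable. Hence all propagated literals lie in the closure, and so does $\bot$ if a conflict occurs.

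Conversely, suppose that propagation ends in $\tau\supseteq\neg C$ without a conflict, and that $(E,\ell)$ is $W$-applicable with $\ell\notin\tau$. If $\ell=\bot$, or $\neg\ell\in\tau$, or $\mathrm{var}(\ell)\in X\setminus W$, then $E$ reduces to the empty clause. Otherwise it reduces to $\{\ell\}$. Both are impossible. So $\tau$ contains the closure, and $\bot\notin\tau$. ∎

**Lemma 2.** *Let $s$ be a Skolem function, $\alpha$ an assignment of $X$, and $W\subseteq X$. Suppose that $s[\beta]$ satisfies all literals of $\rho$ for every $\beta$ that agrees with $\alpha$ on $W$. Then the same holds for $\mathrm{Cl}_W(\rho)$. In particular, $\bot\notin\mathrm{Cl}_W(\rho)$.*

*Proof.* We use induction over rule applications. Let $r=(E,\ell)$ be the next rule, and let $\beta$ agree with $\alpha$ on $W$. Obtain $\gamma$ from $\beta$ by making true those literals of $A_r$ whose variables lie outside $W$. By induction, $s[\gamma]$ satisfies all of $P_r\cup A_r$. It also satisfies $E$, hence $\ell$. Since $\beta$ and $\gamma$ agree on $\mathrm{dep}(\ell)$, the play $s[\beta]$ satisfies $\ell$ too. ∎

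Taking $\rho=\neg C$ and $W=\mathrm{dep}(C)$ recovers the soundness theorem of [12]: accepted clauses are implied.

**Lemma 3 (cf. [3]).** *For every CNF $\theta$ there is a monotone circuit of size $|\theta|^{O(1)}$, with one input for each literal, that outputs 1 on the set $\neg C$ exactly if $\theta$ accepts $C$.*

*Proof.* The closure is reached after at most $2|\theta|+1$ rounds. Membership after a round is a disjunction of conjunctions of memberships before that round. ∎

This argument fails for DQBF, because acceptance need not be monotone.

**Example 1.** The formula $\forall x\,\exists e(\emptyset)\,\exists y(x)\,\exists t(x):(\neg e\lor t)\land(\neg t\lor x)$ accepts the clause $\neg e$. It does not accept the weaker clause $\neg e\lor\neg y$. For that clause $x$ is abstracted, and propagation simply sets it to true.

**Definition 4 (Compilation).** A *compilation* of $\Psi$ is a CNF $\theta$ over the variables of $\Psi$ and auxiliary variables such that

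1. every play of $\Psi$ extends to a satisfying assignment of $\theta$, and
2. $\theta$ accepts every reduced clause that $\Psi$ accepts.

By the first condition, every clause over the variables of $\Psi$ that $\theta$ accepts is implied by $\Psi$. The second condition concerns reduced clauses only. This is the form in which preprocessors keep their clauses [13].

**Definition 5 (Complete encoding).** Let $M$ be a set of assignments of a set $Y$ of variables. A DQBF in which the variables of $Y$ are existential, with any dependency sets, is a *complete encoding* of $M$ if

1. every member of $M$ is the restriction of a play to $Y$, and
2. it accepts every clause over $Y$ that all members of $M$ satisfy.

We write $\mathrm{cnf}(M)\ge\mathrm{qbf}(M)\ge\mathrm{dqbf}(M)$ for the least size of a complete encoding of the respective kind.

By soundness, the restrictions of the plays of a complete encoding are exactly the members of $M$. A clause over $Y$ is therefore accepted if and only if it is implied. Also, every compilation of a complete encoding of $M$ is again a complete encoding of $M$.

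## 3 Compiling Universal Reduction

We first identify the relevant pattern in the prefix. We then show that small compilations exist in its absence and can fail to exist in its presence.

### 3.1 Combs

**Definition 6 (Comb).** A *comb of order $n$* in a prefix consists of universal variables $x_1,\dots,x_n$ and existential variables $y_1,\dots,y_n,v_1,\dots,v_n$, where the latter need not all be distinct, such that

- $x_i\in D_{y_j}$ if and only if $i=j$,
- $x_1,\dots,x_i\in D_{v_i}$ for all $i$, and $x_{i+1}\notin D_{v_i}$ for $i<n$.

The *comb order* of a prefix is the largest order of a comb in it.

**Example 2.** The comb order is at most the largest number of pairwise incomparable dependency sets, so it is at most 1 for a QBF. It is also at most the size of the largest dependency set. If the dependency sets are $X$ and all singletons, the comb order is at most 2, although reduced clauses give rise to $2^{|X|}$ abstractions.

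**Definition 7 (Layering).** A *layering* of a literal $\ell$ is a sequence $B_1,\dots,B_m$ of subsets of $\mathrm{dep}(\ell)$, with $m\ge0$, such that for every $j$ there is a literal $\lambda_j$, possibly $\bot$, with
$$B_1\cup\dots\cup B_{j-1}\subseteq\mathrm{dep}(\lambda_j)\quad\text{and}\quad B_j\cap\mathrm{dep}(\lambda_j)=\emptyset .$$

The layers are pairwise disjoint, and they may be empty.

**Lemma 4.** *Suppose that the comb order is at most $h$, and let $B_1,\dots,B_m$ be a layering of $\ell$. Then there is a set $Z\subseteq\bigcup_jB_j$ with $|Z|\le h$ such that $S(B_j)\subseteq S(Z)$ for every layer $B_j$ disjoint from $Z$.*

*Proof.* Consider the subsets of $\bigcup_jB_j$ with at most one element in each layer. Among them choose $Z$ with $|S(Z)|$ maximal and, subject to this, $|Z|$ minimal. If $B_j$ is disjoint from $Z$ and $x\in B_j$, then $Z\cup\{x\}$ is also a candidate. Hence $S(x)\subseteq S(Z)$.

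List $Z$ as $x_1,\dots,x_t$ in the order of the layers. By minimality, there are $y_i\in S(x_i)\setminus S(Z\setminus\{x_i\})$. Put $v_1=y_1$. For $2\le i<t$ put $v_i=\mathrm{var}(\lambda_j)$, where $x_{i+1}\in B_j$. If $t\ge2$, put $v_t=\mathrm{var}(\ell)$. For $i\ge2$ the set $\mathrm{dep}(v_i)$ has at least two elements, so $v_i$ is existential. These variables form a comb of order $t$, and thus $t\le h$. ∎

### 3.2 Prefixes of Bounded Comb Order

Fix a DQBF $\Psi$ of comb order at most $h$, where $h\ge1$. Imagine tracing a conflict back to the assumptions. Each universal reduction on the way changes the values of some universal variables, and an assumption may only be used if it does not depend on them. There can be exponentially many histories of such changes. Lemma 4 will allow us to keep only a short summary.

A *state* is a pair $\sigma=(Q,T)$, where $Q$ is a set of at most $h$ rules and $T$ is a set of at most $h(h+1)$ universal literals. Let $A(Q)=\bigcup_{q\in Q}A_q$ and $\sigma_0=(\emptyset,\emptyset)$. For a rule $r$, a state $(Q',T')$ is an *$r$-successor* of $(Q,T)$ if

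- $Q'\subseteq Q\cup\{r\}$, and
- every $u\in T'$ satisfies $u\in A(Q\cup\{r\})$ or $S(u)\subseteq S(T)$.

We introduce a variable $[\ell,\sigma]$ for every state $\sigma$ and every literal $\ell$ over the variables of $\Psi$, including $\bot$. We abbreviate $[\ell,\sigma_0]$ by $[\ell]$. The CNF $\theta$ consists of the unit clause $\neg[\bot]$ and, for every state $\sigma=(Q,T)$, the following clauses.

**(a)** For every $\ell$ and every $u\in T$:
$$[u]\to[\ell,\sigma].$$

**(b)** For every existential $y\notin S(T)$ and every $\ell$ with $\mathrm{var}(\ell)\in\{y\}\cup D_y$:
$$\Bigl(\ell\land\bigwedge_{u\in A(Q),\ \mathrm{var}(u)\in D_y}[u]\Bigr)\to[\ell,\sigma].$$

**(c)** For every rule $r$ with head $\ell$, where $\sigma'$ ranges over the $r$-successors of $\sigma$:
$$\Bigl(\bigwedge_{\kappa\in P_r}\bigwedge_{\sigma'}[\kappa,\sigma']\Bigr)\to[\ell,\sigma].$$

**Lemma 5.** *$\theta$ accepts every reduced clause that $\Psi$ accepts.*

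*Proof.* Let $C$ be such a clause and $W=\mathrm{dep}(C)$. Since $C$ is reduced, a universal variable $x$ lies in $W$ exactly if $S(x)$ contains a variable of $C$. List $\mathrm{Cl}_W(\neg C)$ as $\ell_1,\ell_2,\dots$ so that every entry lies in $\neg C$ or is the head of a rule that is $W$-applicable to the earlier entries.

Suppose that unit propagation on $\theta\land\neg C$ ends without a conflict. Call a variable *derived* if it has been set to true. We show by induction on $t$ that $[\ell_t]$ is derived. Since $\bot$ occurs in the list, this contradicts the clause $\neg[\bot]$.

Fix $t$ and let $U=\{\ell_1,\dots,\ell_{t-1}\}$, so that $[u]$ is derived for all $u\in U$. Call a state $(Q,T)$ *good* if every literal of $A(Q)\cup T$ whose variable lies in $W$ belongs to $U$. By a second induction on $i\le t$, we show that $[\ell_i,\sigma]$ is derived for every good state $\sigma=(Q,T)$. This suffices because $\sigma_0$ is good.

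If some literal of $T$ has its variable in $W$, then it lies in $U$, and (a) applies. Otherwise $S(T)$ contains no variable of $C$, and there are two cases.

- Suppose $\ell_i\in\neg C$. Since $C$ is reduced, it has an existential variable $y$ with $\mathrm{var}(\ell_i)\in\{y\}\cup D_y$. We have $y\notin S(T)$ and $D_y\subseteq W$. As $\sigma$ is good, (b) applies.
- Suppose $\ell_i$ is the head of a rule $r$ that is $W$-applicable to the earlier entries. Every literal of $A(Q\cup\{r\})$ whose variable lies in $W$ belongs to $U$. Every universal literal $u$ with $S(u)\subseteq S(T)$ has its variable outside $W$. So all $r$-successors of $\sigma$ are good. The premises of $r$ precede $\ell_i$, and hence (c) applies. ∎

**Lemma 6.** *Every play of $\Psi$ extends to a satisfying assignment of $\theta$.*

*Proof.* Fix a play $s[\alpha]$. For a rule $q$, let $F_q$ be the set of variables of those literals of $A_q$ that are false under $\alpha$.

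A *witness* for a literal $\ell$ and a state $(Q,T)$ consists of an assignment $\beta$ of $X$, a layering $B_1,\dots,B_m$ of $\ell$, and a label for each layer, such that:

1. $\ell$ is false in $s[\beta]$, and $\beta$ agrees with $\alpha$ outside $\bigcup_jB_j$.
2. The label of $B_j$ is either a rule $q$ with $B_j\subseteq F_q$, or a set $L$ of at most $h$ universal literals, all false under $\alpha$, with $S(B_j)\subseteq S(L)$.
3. $Q$ is the set of rule labels, and $T$ is the union of the set labels.

We make $[\ell,\sigma]$ false exactly if $\ell$ and $\sigma$ have a witness.

If $\ell$ is false in $s[\alpha]$, then $\alpha$ with the empty layering is a witness for $\ell$ and $\sigma_0$. Hence $[\bot]$ is false, and $[u]$ can only be true if $u$ is true in $s[\alpha]$. In a state that has a witness, all literals of $T$ are false under $\alpha$. So the clauses (a) hold.

*Clauses (b).* Suppose that the left-hand side is true and that $\ell$ and $\sigma$ have a witness. A layer labelled by a rule is disjoint from $D_y$, because the literals of $A(Q)$ over $D_y$ are true under $\alpha$. A layer labelled by a set is disjoint from $D_y$, because $y\notin S(T)$. So $\beta$ and $\alpha$ agree on $D_y\supseteq\mathrm{dep}(\ell)$. This is impossible, since $\ell$ is true in $s[\alpha]$ and false in $s[\beta]$.

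*Clauses (c).* Let $r=(E,\ell)$, and take a witness for $\ell$ and $\sigma=(Q,T)$. We construct a witness for some premise of $r$ and some $r$-successor of $\sigma$.

Obtain $\gamma$ from $\beta$ by making all literals of $A_r$ true. Their variables lie outside $\mathrm{dep}(\ell)$, so $\ell$ is still false in $s[\gamma]$. Since $s[\gamma]$ satisfies $E$, some $\kappa\in P_r$ is false in $s[\gamma]$. Moreover, $\gamma$ agrees with $\alpha$ outside $F_r\cup\bigcup_jB_j$.

Let $\beta'$ agree with $\gamma$ on $\mathrm{dep}(\kappa)$ and with $\alpha$ elsewhere. Put
$$B'_j=B_j\cap\mathrm{dep}(\kappa)\quad(j\le m),\qquad B'_{m+1}=F_r\cap\mathrm{dep}(\kappa).$$
This is a layering of $\kappa$, with the old $\lambda_j$ and $\lambda_{m+1}=\ell$. Keep the old labels and give the last layer the label $r$. Conditions 1 and 2 then hold.

Let $Z$ be the set that Lemma 4 provides for this layering. Let $L$ consist of the literals over $Z$ that are false under $\alpha$. Relabel every layer disjoint from $Z$ by $L$, which preserves condition 2. At most $h$ layers keep their labels. Hence the pair $(Q',T')$ defined by condition 3 has $|Q'|\le h$ and $|T'|\le h(h+1)$, so it is a state.

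It remains to check that this state is an $r$-successor. Clearly $Q'\subseteq Q\cup\{r\}$. Let $u\in T'$. If $u$ comes from an old set label, then $u\in T$ and so $S(u)\subseteq S(T)$. Otherwise $u\in L$, and $\mathrm{var}(u)$ lies in a layer that has kept its label. If that label is a set, then $S(u)\subseteq S(T)$. If it is a rule $q\in Q\cup\{r\}$, then $\mathrm{var}(u)\in F_q$. As $u$ is false under $\alpha$, this gives $u\in A_q$. ∎

**Theorem 1.** *Let $h\ge1$. Every DQBF $\Psi$ of comb order at most $h$ has a compilation of size $|\Psi|^{O(h^2)}$. It can be computed from $\Psi$ and $h$ in time $|\Psi|^{O(h^2)}$.*

*Proof.* By Lemmas 5 and 6, $\theta$ is a compilation. There are at most $|\Psi|$ rules and hence at most $(|\Psi|+1)^h(2|\Psi|+1)^{h(h+1)}$ states. The construction is polynomial in this number. ∎

In particular, $\mathrm{cnf}(M)\le\mathrm{qbf}(M)^{O(1)}$ for every $M$.

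### 3.3 Simulating Negation

If $y_i$ depends only on $x_i$, then testing a clause over $y_1,\dots,y_n$ leaves $x_i$ universal exactly if $y_i$ is absent from the clause. Universal reduction can thus detect the absence of an assumption. We use this to bound the number of true assumptions from above. Once that number is known, negations can be replaced by threshold functions.

**Theorem 2.** *Let $g:\{0,1\}^n\to\{0,1\}$ be monotone and have a circuit of size $c$ over $\{\land,\lor,\neg\}$. Let $X=\{x_1,\dots,x_n\}$, and let $D_1,\dots,D_n\subseteq X$ satisfy $x_1,\dots,x_i\in D_i$ for all $i$ and $x_{i+1}\notin D_i$ for $i<n$.*

*Then $g^{-1}(0)$ has a complete encoding over $Y=\{y_1,\dots,y_n\}$ with $O(nc+n^3)$ clauses of at most three literals. Its universal variables are those of $X$, we have $D_{y_i}=\{x_i\}$, and every other dependency set is one of $D_1,\dots,D_n$.*

*Proof.* Write $|z|$ for the number of ones in $z\in\{0,1\}^n$. De Morgan's laws give a monotone circuit $K$ of size at most $2c$ with $K(z,\neg z)=g(z)$. Following [2], let $p_{k,i}(z)$ be 1 exactly if $\sum_{j\ne i}z_j\ge k$, and put
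$$H_k(z)=K\bigl(z,\ p_{k,1}(z),\dots,p_{k,n}(z)\bigr)\qquad(0\le k\le n).$$
If $|z|\le k$, then $p_{k,i}(z)\le\neg z_i$, with equality if $|z|=k$. Therefore
$$H_k(z)\le g(z)\ \text{ if }|z|\le k,\qquad H_k(z)=g(z)\ \text{ if }|z|=k.\tag{$*$}$$
For fixed $i$, the usual recurrence for thresholds computes all $p_{k,i}$ with $O(n^2)$ monotone gates. So one monotone circuit of size $O(nc+n^3)$ computes all $H_k$.

*The formula.* The inputs of this circuit are the variables $y_i$. Each gate $w$ becomes an existential variable with dependency set $D_n=X$. We add the clause $w_1\land w_2\to w$ for a conjunction, the clauses $w_1\to w$ and $w_2\to w$ for a disjunction, and the unit clause $w$ for the constant 1. Let $o_k$ be the variable of the output $H_k$.

For $1\le i\le n$ and $0\le k\le i$ we add an existential variable $t_{i,k}$ with dependency set $D_i$. We read $t_{0,0}$ as $\bot$ and omit it from clauses. The remaining clauses are
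$$
\begin{aligned}
&\neg o_k\lor t_{n,k} &&(0\le k\le n), &&\text{(1)}\\
&\neg t_{i,k}\lor t_{i-1,k-1} &&(1\le k\le i\le n), &&\text{(2)}\\
&\neg t_{i,k}\lor y_i\lor t_{i-1,k} &&(0\le k<i\le n), &&\text{(3)}\\
&\neg t_{i,k}\lor x_i\lor t_{i-1,k} &&(0\le k<i\le n). &&\text{(4)}
\end{aligned}
$$

*Every member of $g^{-1}(0)$ occurs in a play.* Let $g(a)=0$. Give $y_i$ the value $z_i=a_i\land x_i$, and give each gate its value on $z$. Make $t_{i,k}$ true exactly if $z_1+\dots+z_i>k$. These functions respect the dependency sets, and the last definition agrees with $t_{0,0}=\bot$.

The gate clauses and (2) clearly hold. Clauses (3) and (4) hold because $y_i=0$ and $x_i=0$ each imply $z_i=0$. Since $z\le a$, we have $g(z)=0$. By $(*)$, $H_k(z)=1$ then implies $|z|>k$, which gives (1). So we have a Skolem function. Its play at $x_1=\dots=x_n=1$ restricts to $a$.

*Every clause satisfied by $g^{-1}(0)$ is accepted.* Let $C$ be such a clause over $Y$. Put $z_i=1$ exactly if $\neg y_i\in C$. Then $z$ falsifies $C$, so $g(z)=1$. Let $k_i=z_1+\dots+z_i$ and $W=\mathrm{dep}(C)$.

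The closure $\mathrm{Cl}_W(\neg C)$ contains every gate that has value 1 on $z$. By $(*)$ and (1), it contains $t_{n,k_n}$. If it contains $t_{i,k_i}$, then it also contains $t_{i-1,k_{i-1}}$:

- If $\neg y_i\in C$, then $k_{i-1}=k_i-1$, and (2) applies.
- If $y_i\in C$, then $k_{i-1}=k_i$, and (3) applies.
- Otherwise $k_{i-1}=k_i$ and $x_i\notin W$. Since $x_i\notin\mathrm{dep}(t_{i-1,k_i})$, the literal $\neg x_i$ is a side literal of the corresponding rule, and (4) applies.

So the closure contains $t_{0,0}=\bot$, and $C$ is accepted by Lemma 1. ∎

Let $\mathrm{Match}_m$ be the function of $m^2$ edge variables that decides whether a bipartite graph with $m$ vertices on each side has a perfect matching. It has circuits of polynomial size. Cavalar, Göös, Riazanov, Sofronova and Sokolov [4, Theorem 1] proved that its monotone circuits have size at least $2^{m^{1/3-o(1)}}$.

**Corollary 1.** *Let $g$ be a monotone function of $n$ variables, with circuit size $c$ and monotone circuit size $c^+$, and let $M=g^{-1}(0)$. Then $\mathrm{dqbf}(M)$ is polynomially related to $n+c$, while $\mathrm{qbf}(M)$ and $\mathrm{cnf}(M)$ are polynomially related to $n+c^+$. For $g=\mathrm{Match}_m$,*
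$$\mathrm{dqbf}(M)\le m^{O(1)}\qquad\text{and}\qquad\mathrm{qbf}(M)\ge2^{m^{1/3-o(1)}}.$$

*Proof.* Theorem 2 gives the upper bound for DQBF. For CNF, take the gate clauses of a monotone circuit for $g$ together with the negated output.

Conversely, a complete encoding accepts the clause $\bigvee_{z_i=1}\neg y_i$ exactly if $g(z)=1$. Acceptance is decidable in polynomial time, so $c\le\mathrm{dqbf}(M)^{O(1)}$. Lemma 3 and Theorem 1 give $c^+\le\mathrm{cnf}(M)^{O(1)}\le\mathrm{qbf}(M)^{O(1)}$. ∎

For these sets $M$, no representation with a polynomial-time test for implied clauses can be more than polynomially smaller than a complete DQBF encoding, since any such representation yields a circuit for $g$.

### 3.4 The Dichotomy

We call a class of prefixes *closed* if it is closed under renaming variables, deleting variables, and adding a new existential variable with the same dependency set as an existing one. A deleted universal variable is also removed from all dependency sets.

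**Theorem 3.** *There is an $\varepsilon>0$ such that the following holds for every closed class $\mathcal P$ of prefixes.*

- *If the comb order is bounded on $\mathcal P$, then DQBFs with prefixes in $\mathcal P$ can be compiled in polynomial time.*
- *Otherwise there are arbitrarily large DQBFs $\Psi$, with prefixes in $\mathcal P$ and at most three literals per clause, all of whose compilations have size at least $2^{|\Psi|^\varepsilon}$.*

*Proof.* The first statement follows from Theorem 1.

For the second, let $n=m^2$. Initial segments of combs are combs, so some prefix in $\mathcal P$ contains a comb of order $n$. Delete all variables outside this comb. Then $D_{y_i}=\{x_i\}$, and the sets $D_i=D_{v_i}$ satisfy the hypothesis of Theorem 2.

Let $\Psi$ be the encoding that this theorem gives for $\mathrm{Match}_m$. Its prefix arises by copying, deleting and renaming variables, so it lies in $\mathcal P$. We have $|\Psi|\le m^{O(1)}$. Every compilation of $\Psi$ is a complete CNF encoding of $\mathrm{Match}_m^{-1}(0)$, so it has size at least $2^{m^{1/3-o(1)}}$ by Corollary 1. ∎

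The exponent in Theorem 1 cannot be made independent of $h$. To show this, we use the theorem of Alon and Boppana [1] that, for fixed $k\ge3$, monotone circuits detecting a $k$-clique in a graph on $n$ vertices have size $\Omega((n/\log n)^k)$.

**Theorem 4.** *There is an $\eta>0$ such that, for every fixed $k\ge3$ and all large $n$, some DQBF of size $O_k(n^2)$ and comb order at most $k+2$ has no compilation of size less than $n^{\eta k}$.*

*Proof.* The universal variables form blocks $X_i=\{x_{i,1},\dots,x_{i,n}\}$ for $1\le i\le k$. The existential variables are

- $e_{i,a,j,b}$ with dependency set $\{x_{i,a},x_{j,b}\}$, for $i<j$ and $1\le a,b\le n$,
- $p_{i,j}$ with dependency set $X$, for $i<j$,
- $t_i$ with dependency set $X_1\cup\dots\cup X_i$, for $1\le i\le k$.

With $t_0=\bot$, the matrix consists of all clauses
$$e_{i,a,j,b}\to p_{i,j},\qquad\Bigl(\bigwedge_{i<j}p_{i,j}\Bigr)\to t_k,\qquad t_i\to\Bigl(t_{i-1}\lor\bigvee_{b\ne a}x_{i,b}\Bigr).$$
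In any comb, the sets $D_{v_i}$ with $i\ge3$ have at least three elements. They are therefore among the $k$ nested unions of blocks, and they increase strictly. So the comb order is at most $k+2$.

Let $\theta$ be a compilation. For a graph $G$ on $\{1,\dots,n\}$, let $\rho_G$ consist of all $e_{i,a,j,b}$ for which $ab$ is an edge.

Suppose $a_1,\dots,a_k$ is a clique. The clause $\bigvee_{i<j}\neg e_{i,a_i,j,a_j}$ abstracts only the variables $x_{i,a_i}$. Its closure contains all $p_{i,j}$, and then $t_k,\dots,t_0$. So $\theta$ accepts this clause, and unit propagation on $\theta\land\rho_G$ yields a conflict.

Suppose $G$ has no $k$-clique. Put $e_{i,a,j,b}=x_{i,a}\land x_{j,b}$ if $ab$ is an edge, and $e_{i,a,j,b}=0$ otherwise. Put $p_{i,j}=\bigvee_{a,b}e_{i,a,j,b}$. Make $t_i$ true exactly if one of $X_1,\dots,X_i$ contains two true variables. If all $p_{i,j}$ were true and $t_k$ false, the true universal variables would select a $k$-clique. The other clauses clearly hold, so this is a Skolem function. Its play at the all-ones assignment contains $\rho_G$. Hence $\theta\land\rho_G$ is satisfiable.

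Lemma 3 now gives a monotone circuit of size $|\theta|^{O(1)}$ for $k$-clique, where the exponent does not depend on $k$. The bound of [1] completes the proof. ∎

### 3.5 Codes

The Skolem functions in Theorem 2 move between members of $M$ that differ in one position. If the members of $M$ are far apart, no choice of prefix gives a superpolynomial saving.

**Theorem 5.** *Let $0<\delta\le1$, and suppose that any two distinct members of $M$ differ on at least $\delta|Y|$ variables, where $Y\neq\emptyset$. Then $\mathrm{cnf}(M)\le\mathrm{dqbf}(M)^{O(1/\delta)}$.*

*Proof.* Let $\Psi$ be a complete encoding of $M$, and put
$$W=\{x\in X\mid |S(x)\cap Y|\ge\delta|Y|\}.$$
For a fixed Skolem function, flipping a universal variable outside $W$ changes fewer than $\delta|Y|$ values on $Y$. Both restrictions lie in $M$, so it changes none. By Lemma 2,
$$\bot\notin\mathrm{Cl}_W(a)\quad\text{for all }a\in M.\tag{$**$}$$

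Draw $k=\lfloor\ln|\Psi|/\delta\rfloor+1$ elements of $Y$ independently and uniformly. For $x\in W$, they all miss $S(x)$ with probability at most $e^{-\delta k}<1/|\Psi|$. Hence there is a set $J\subseteq Y$ with $|J|\le k$ and $W\subseteq\mathrm{dep}(J)$.

For every assignment $\tau$ of $J$, introduce fresh variables $[\ell]_\tau$ for all literals $\ell$, including $\bot$. Add the following clauses:

- $\ell\to[\ell]_\tau$ for every literal $\ell$ over $Y$;
- $[\ell]_\tau$ and $\neg\ell\to[\bot]_\tau$ for every $\ell\in\tau$;
- $\bigl(\bigwedge_\kappa[\kappa]_\tau\bigr)\to[\ell]_\tau$ for every rule $r$ with head $\ell$, where $\kappa$ ranges over $P_r$ and the literals of $A_r$ over $W$.

Finally, add the clause $\bigvee_\tau\neg[\bot]_\tau$. The resulting CNF has size $2^k|\Psi|^{O(1)}=|\Psi|^{O(1/\delta)}$. We show that it is a complete encoding of $M$.

Let $a\in M$, and let $\tau$ be its restriction to $J$. Make $[\ell]_\tau$ true exactly if $\ell\in\mathrm{Cl}_W(a)$, and make all variables with other subscripts true. By $(**)$, this extends $a$ to a satisfying assignment.

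Now let $C$ be a clause over $Y$ that all members of $M$ satisfy, and propagate $\neg C$. If $\tau$ contradicts $\neg C$, we obtain $[\bot]_\tau$ directly. Otherwise $C\cup\neg\tau$ is a clause that all members of $M$ satisfy, so $\Psi$ accepts it. Its dependencies include $W$. Hence $\bot\in\mathrm{Cl}_W(\neg C\cup\tau)$, and we again obtain $[\bot]_\tau$. The last clause then yields a conflict. ∎

Consider the monotone function with one input for each equation $w_i\oplus w_j\oplus w_k=b$ over $m$ unknowns, which outputs 1 if the selected equations have no common solution. Göös, Kamath, Robere and Sokolov [7] proved that it needs monotone circuits of size $2^{m^{\Omega(1)}}$. Together with Theorem 5, this extends the obstacle for XOR constraints found by Gwynne and Kullmann [8] from CNF to DQBF.

**Corollary 2.** *For all large $m$ there is a binary linear code $M$ of length $2m^3$ with $\mathrm{dqbf}(M)\ge2^{m^{\Omega(1)}}$.*

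*Proof.* Encode $w\in\{0,1\}^m$ by the $m^3$ sums $w_i\oplus w_j\oplus w_k$, followed by its image in a linear code of dimension $m$, length $m^3$ and distance at least $m^3/4$. Such a code exists for large $m$ by the Gilbert–Varshamov bound. The resulting code $M$ has relative distance at least $1/8$.

A system of equations corresponds to a set $\rho$ of literals over the first $m^3$ coordinates. It has no solution exactly if $\rho$ contains a complementary pair or a complete encoding of $M$ accepts the clause $\neg\rho$. The first condition has a small monotone circuit. So Lemma 3 and [7] give $\mathrm{cnf}(M)\ge2^{m^{\Omega(1)}}$. Now apply Theorem 5. ∎

## 4 Conclusion

For closed classes of prefixes and reduced clauses, the DQAT test can be replaced by plain unit propagation on a CNF of polynomial size exactly if the comb order is bounded. On combs, the test evaluates arbitrary circuits for monotone functions. Measured by the size of complete encodings, the test of Wimmer and Hu is thus exponentially stronger on DQBF than on QBF, although it still needs exponential size for some linear codes.

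Two questions remain open. The best exponent for comb order $h$ lies between $\Omega(h)$ and $O(h^2)$, and we do not know its exact growth. We also do not know a circuit model that describes $\mathrm{dqbf}(M)$ for arbitrary sets $M$.
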